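# Pure Differential Privacy for the Network Principal Component at the Optimal Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

The principal component (PC) of a graph's adjacency matrix is used to rank vertices and to find dense subgraphs. Khayatian, Vullikanti and Konar release it under $(\epsilon,\delta)$ edge differential privacy with a Propose-Test-Release algorithm whose noise adapts to the graph. We show that $\delta$ can be set to zero while the noise is reduced. Our mechanism is one step of inverse iteration from a random vector, with a random complex shift. It is $(\epsilon,0)$-private on every graph. Beyond the non-private eigen-computation, it uses $O(1)$ sparse linear solves in expectation.

Let $g$ be the spectral gap and $a$ the largest entry of the PC. Once $g\gtrsim(\log n)/\epsilon$, the noise at each vertex is $O(a/(\epsilon g))$, the largest entrywise error is $O(a\log n/(\epsilon g))$, and the angular error is $O(a\sqrt n/(\epsilon g))$. The last bound also improves the $(\epsilon,\delta)$ bound of d'Orsi and Novikov, by a factor of at least $\sqrt{\log(1/\delta)}$. Lower bounds on simple graphs show that the entrywise rate, the angular rate and the gap needed for entrywise accuracy are all optimal up to constants, even when a small $\delta>0$ is allowed.

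## 1 Introduction

**Background:** The entries of the leading eigenvector $v$ of an adjacency matrix are the eigenvector centralities of the vertices. Its largest entries are a standard choice of influential vertices. They also give an approximate solution of the densest-$k$-subgraph (D$k$S) problem [19]. For both tasks, an estimate of $v$ should be accurate entry by entry.

**Differential privacy:** When links are confidential, the estimate should satisfy edge differential privacy (DP). One edge can move $v$ by a constant in the worst case, so useful mechanisms must adapt to the input. The relevant parameters are the gap $g=\lambda_1-\lambda_2$, the largest entry $a=\|v\|_\infty$, and the coherence $\mu=na^2$.

The best known adaptive mechanisms [1, 2] test that the graph is stable and then add Gaussian noise. Both steps use $\delta>0$. The test may err, and Gaussian noise never gives pure DP. Switching to Laplace noise requires an $\ell_1$ sensitivity bound, and converting the $\ell_2$ bound loses a factor $\sqrt n$.

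**Contributions:** We perturb the eigenvalue equation instead of its solution. An edge can affect every entry of $v$, but it appears in only two rows of that equation. This leads to the following results.

**(1)** We give a mechanism that is $(\epsilon,0)$-DP on all graphs (Theorem 1). It strengthens the $(\epsilon,\delta)$ guarantee of [1, Theorem 3], and its expected cost remains low on every input (Theorem 3).

**(2)** Its noise is of smaller order than that of the approximate-DP mechanisms (Theorem 2). The table omits constants and writes $\Lambda=\ln(1/\delta)$.

| | Privacy | Noise at one vertex | Angular error |
|---|---|---|---|
| Khayatian et al. [1] | $(\epsilon,\delta)$ | $\frac{\sqrt\Lambda}{\epsilon g}\left(a+\frac{\Lambda}{\epsilon g}\right)$ | $\frac{\sqrt\Lambda}{\epsilon g}\left(\sqrt\mu+\frac{\Lambda\sqrt n}{\epsilon g}\right)$ |
| d'Orsi and Novikov [2] | $(\epsilon,\delta)$ | – | $\frac{\sqrt\Lambda}{\epsilon g}\sqrt{\mu+\Lambda}$ |
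| This paper | $(\epsilon,0)$ | $\frac{a}{\epsilon g}$ | $\frac{\sqrt\mu}{\epsilon g}$ |

The first two rows are informative only for $g\gtrsim\Lambda/\epsilon$, and ours needs $g\gtrsim(\ln n)/\epsilon$. These conditions agree in the usual regime $\delta=n^{-\Theta(1)}$.

**(3)** We prove matching lower bounds (Theorems 4 and 5). The entrywise lower bound holds near every graph with a large enough gap.

## 2 Related Work

**Private PCs under approximate DP:** Hardt and Roth [3] and Hardt and Price [4] privatize the power method, scaling the noise to the $\ell_\infty$ norm of the iterate. Their bounds involve the coherence of all eigenvectors and the number of iterations. A coherence-dependent lower bound for general matrices appears in [3]. Khayatian et al. [1] add noise once, after a Propose-Test-Release (PTR) check. The sharpest bound in terms of $\mu$ and $g$ that we know of is that of d'Orsi and Novikov [2, Corollary 1.6], who also treat higher rank. Coherence-adaptive methods for row-level privacy are given in [5, 6]. Mangoubi and Vishnoi [7] prove bounds for Gaussian input perturbation that depend on all eigenvalue gaps.

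**Pure DP:** The guarantees for the exponential mechanism [8, 9] need a gap of order $n/\epsilon$. Adding Laplace noise to every matrix entry gives angular error $O(\sqrt n/(\epsilon g))$, which does not improve with the coherence. A power method with Laplace noise has to divide its budget among the iterations. Lin et al. [10] convert PTR to pure DP, but their conversion needs $\ln(1/\delta)$ to grow with the output dimension. Chen, Sridharan and Steurer [11] give polynomial-time pure edge-DP algorithms for block models and MaxCut.

**Techniques we build on:**

- Randomizing an optimality condition and tracking the Jacobian is objective perturbation [12]; see also [13].
- Repeating a private trial with random stopping is due to Liu and Talwar [14].
- The $\ell_1$ sensitivity of the spectrum was used by Amin et al. [15].
- Privately estimating the gap and the coherence before the release follows [2].
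- Our lower bounds use packing [16] and the private Assouad method [17].

The new ingredient is a distribution of shifts that cancels the singular part of the Jacobian.

## 3 Preliminaries

**Differential privacy on graphs:** Graphs are simple and undirected, on a public set of $n\ge2$ vertices. Two graphs are neighbors if they differ in one edge. An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal M(G)\in B]\le e^\epsilon\Pr[\mathcal M(G')\in B]+\delta$$
for all neighbors $G,G'$ and all events $B$. For graphs that differ in at most $r$ edges, this gives
$$\Pr[\mathcal M(G)\in B]\le e^{r\epsilon}\big(\Pr[\mathcal M(G')\in B]+r\delta\big).\tag{1}$$

We use adaptive composition, post-processing, and two standard mechanisms [18]. Adding $\mathrm{Lap}(1/\theta)$ to a statistic of sensitivity $\Delta$ is $(\theta\Delta,0)$-DP. Sampling with density proportional to $e^{\theta\cdot\text{score}}$, for a score of sensitivity $\Delta$, is $(2\theta\Delta,0)$-DP.

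**Principal components:** The adjacency matrix $A$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $u_1=v\ge0,u_2,\dots,u_n$. Our gap $g=\lambda_1-\lambda_2$ is at least the gap used in [1], where eigenvalues are ordered by magnitude. Note that $n^{-1/2}\le a\le1$. For $g>0$, let
$$R=\sum_{j\ge2}\frac{u_ju_j^T}{\lambda_1-\lambda_j},\qquad\text{so that } \|R\|_2=1/g.$$
Primes denote the same quantities for a second graph $G'$.

**Noise:** A *planar Laplace* variable has density $e^{-|b|}/(2\pi)$ on $\mathbb C$. For $x\in\mathbb C^n$ we write $\|x\|_1=\sum_j|x_j|$.

## 4 Analyzing sensitivity of the eigenvalue equation

The mechanism rests on three bounds. The first two hold on every graph, which is what makes pure DP possible.

**Lemma 1.** *Let $G,G'$ be neighbors and $E=A'-A$.*

*(a) $\|Ex\|_1\le2\|x\|_\infty$ and $\|Ex\|_2\le\sqrt2\|x\|_\infty$ for all $x\in\mathbb C^n$.*

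*(b) $\sum_j|\lambda_j-\lambda_j'|\le2$. In particular, $|g-g'|\le2$.*

*(c) If $g\ge10$, then $|\ln a-\ln a'|\le2/g$.*

*Proof.* Deferred to Appendix B.

Part (a) suggests releasing the solution of $(zI-A)x=b$, where $b$ has independent planar Laplace entries. If $z$ is close to $\lambda_1$, then $x$ is entrywise close to a multiple of $v$. The density of $x$ on $\mathbb C^n$ is
$$(2\pi)^{-n}\,e^{-\|(zI-A)x\|_1}\prod_{j=1}^n|z-\lambda_j|^2.\tag{2}$$
The exponential factor is stable wherever $\|x\|_\infty$ is small. The product is unstable when $z$ is near an eigenvalue, and accuracy requires exactly such a $z$. The next section removes this obstacle.

## 5 The Inverse Iteration Mechanism

Fix a budget $\epsilon\in(0,18]$ and a failure probability $\zeta\in(0,1/3]$. The privacy guarantee does not depend on $\zeta$. Define the public parameters
$$\theta=\frac\epsilon{18},\qquad\gamma=\frac{\zeta}{1000n},\qquad L=16\ln\frac1\gamma,\qquad D=\frac L\theta.$$

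**Overview of Algorithm 1:**

*Phase I* discards graphs with a small gap. It serves only to bound the running time, and a wrong outcome does not harm privacy.

*Phase II* estimates $a$, which sets the noise scale.

*Phase III* draws a shift and a right-hand side, and solves one linear system. It repeats until the solution has the right size, and releases only that solution.

**• Choosing the shift:** We take $z=s+\mathrm i\eta$, where $s=\lambda_1+\eta T$ and $T$ is standard Cauchy. The density of $s$ is $\eta/(\pi|z-\lambda_1|^2)$. This cancels the factor $j=1$ in (2) exactly.

**• Controlling the other eigenvalues:** A rejection step replaces each remaining factor $|z-\lambda_j|^2$ by $f(s-\lambda_j)$, where
$$f(t)=\begin{cases}t^2+\eta^2,&|t|\ge D,\\(D^2+\eta^2)\,e^{-\theta(D-|t|)},&|t|<D.\end{cases}$$
We also suppress shifts far from $\lambda_1$, using $h(t)=\exp(-\theta(|t|-D/2)_+)$.

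**Lemma 2.** *If $\eta\ge1/(e\theta\sqrt n)$, then $\ln f$ is $\theta$-Lipschitz and $f(t)\le t^2+\eta^2$ for all $t$.*

*Proof.* Deferred to Appendix B.

**Algorithm 1: Private PC via inverse iteration.**

*Phase I: Gap test.*

1. If $g+\mathrm{Lap}(1/\theta)<3D$, return No Response.

*Phase II: Scale selection.*

2. Draw $y\in J=[-1-\frac12\ln n,\,1]$ with density proportional to
$$\exp\big(\theta\,(g-10)_+\,(1-|y-\ln a|)_+\big).$$
Set $\hat a=e^y$ and $\eta=\hat a/\theta$.

*Phase III: Release.* Repeat the following round with fresh randomness.

3. With probability $\gamma$, return No Response.
4. Draw a standard Cauchy $T$ and a vector $b$ of $n$ independent planar Laplace variables. Set $s=\lambda_1+\eta T$ and $z=s+\mathrm i\eta$.
5. Continue with probability $h(s-\lambda_1)$. Otherwise start a new round.
6. Continue with probability $\prod_{j\ge2}f(s-\lambda_j)/|z-\lambda_j|^2$. Otherwise start a new round.
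7. Solve $(zI-A)x=b$. If $\theta/2\le\|x\|_\infty\le\theta$, *accept* and return $\hat v=\hat a\,\mathrm{Re}(x/x_{j^*})$, where $j^*$ maximizes $|x_j|$. Otherwise start a new round.

By Lemma 2, the product in step 6 is at most $1$. It equals $1$ when $s\ge\lambda_2+D$, and in that case $\lambda_3,\dots,\lambda_n$ need not be computed.

**Theorem 1 (Privacy).** *Algorithm 1 is $(\epsilon,0)$-DP on the set of all graphs.*

*Proof.* Deferred to Appendix C.

**• Accuracy:** As in [1], the output is a positive multiple of $v$ plus noise.

**Theorem 2 (Accuracy).** *There is an absolute constant $C$ such that the following holds whenever $g\ge4D$. On an event $\Omega$ of probability at least $1-\zeta$, Algorithm 1 returns $\hat v=\kappa(v+\xi)$ with $\xi\perp v$ and $|\kappa-1|\le D/g$. Moreover:*

*(i) On $\Omega$,*
$$\|\hat v-v\|_\infty\le\frac{2aD}{g}\le\frac{Ca\ln(n/\zeta)}{\epsilon g}.$$

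*(ii) For every fixed $u\in\mathbb R^n$ and $\tau\ge1$,*
$$\Pr\Big[\Omega\text{ and }|u^T\xi|>C\tau\,\frac{a\|Ru\|_2}{\epsilon}\Big]\le e^{-\tau}.$$

*(iii) The tangent of the angle between $\hat v$ and $v$ is $\|\xi\|_2$, and*
$$\mathbb E\big[\|\xi\|_2^2\,1_\Omega\big]\le\frac{Ca^2\|R\|_F^2}{\epsilon^2}\le\frac{C\mu}{\epsilon^2g^2}.$$

*Proof.* Deferred to Appendix D.

By (ii), the noise has scale $O(a/(\epsilon g))$ in every unit direction. The Gaussian noise of [1] is larger by a factor of order at least $\sqrt\Lambda\,(1+\Lambda/(\epsilon ga))$. For constant $\epsilon$, this factor is $n^{1/2-o(1)}$ on regular expanders of polylogarithmic degree.

The first bound in (iii) can be much smaller than the second. If $\bar d$ is the average degree, then $\sum_j\lambda_j^2=n\bar d$, so at most $4n\bar d/\lambda_1^2$ eigenvalues exceed $\lambda_1/2$. Hence $\|R\|_F^2\le4n\lambda_1^{-2}(1+\bar d/g^2)$. When also $g\ge\sqrt{\bar d}$, the angular error is $O(\sqrt\mu/(\epsilon\lambda_1))$.

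The proofs use $v\ge0$ only to fix a sign. Theorems 1 and 2 therefore hold, up to the sign of $v$, for all real symmetric matrices, with neighbors differing by at most $1$ in one symmetric pair of entries.

**• Complexity:** We follow [1] in treating linear algebra and sampling as exact. The running time is not part of the output.

**Theorem 3 (Cost).** *On every graph, after computing $\lambda_1,\lambda_2$ and $v$, Algorithm 1 solves $O(1)$ linear systems in expectation. It needs the remaining eigenvalues with probability at most $n^{-7}$.*

*Proof.* Deferred to Appendix E.

Thus an $O(n^3)$ eigenvalue routine for step 6 adds $O(1)$ to the expected time. The linear systems have the sparsity of $A$ plus a diagonal. In the typical case, where $g\ge2D$ and $|s-\lambda_1|\le D$, the singular values of $zI-A$ on $v^\perp$ lie in $[g/2,4\lambda_1]$. The conditioning is then governed by $\lambda_1/g$, as for the non-private power method.

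## 6 Lower Bounds

The following bounds hold for all algorithms, regardless of running time, and allow $\delta>0$.

**Theorem 4 (Entrywise error).** *Let $r=\lfloor(\ln n)/(2\epsilon)\rfloor$ satisfy $400\le r\le n/4$. Let $\mathcal M$ be $(\epsilon,\delta)$-DP with $\delta\le\epsilon/n$.*

*(i) Let $G$ be any graph with $g\ge4r$, and let $S$ be the sum of the $r$ largest entries of $v$. There is a graph $G'$ within $r$ edge changes of $G$, with $g'\ge g/2$ and $a'\le2a$, such that*
$$\Pr\Big[\|\mathcal M(G')-v'\|_\infty\ge\frac{S}{32\lambda_1}\Big]\ge\frac12.$$

*(ii) There is a graph $G'$ with gap $r$ such that $\Pr[\|\mathcal M(G')-v'\|_\infty\ge a'/2]\ge1/2$.*

*Proof.* Deferred to Appendix F.

Suppose that $g\ge c\lambda_1$ and that the $r$-th largest entry of $v$ is at least $ca$, for a constant $c>0$. Regular expanders padded with any number of isolated vertices are examples. For every such graph the bound in (i) is $\Omega(a\ln n/(\epsilon g))$, which matches Theorem 2(i).

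The error $a'/2$ in (ii) is that of a constant vector. Hence a gap of order $(\ln n)/\epsilon$ is necessary for any nontrivial entrywise guarantee.

**Theorem 5 (Euclidean error).** *Let $\epsilon\le1$, $\delta\le\epsilon/100$ and $r=\lfloor1/\epsilon\rfloor$. Let $H$ be a $d$-regular graph whose order is divisible by $r$ and whose second eigenvalue is at most $d/2$, such as a clique. Let $\ell$ be an integer with $r\le\ell\le d^2/(64r)$. Then there is a graph containing $H$, with $g=\Theta(d)$ and $\mu=\Theta(\ell/r)$, such that every $(\epsilon,\delta)$-DP algorithm satisfies*
$$\mathbb E\|\mathcal M(G)-v\|_2^2\ge\frac{\mu}{4320\,\epsilon^2g^2}$$
*on some relabeling $G$ of that graph.*

*Proof.* Deferred to Appendix G.

Up to constants, this covers all $\mu$ and $g$ with $\sqrt\mu\lesssim\epsilon g$. For the matching upper bound, run Algorithm 1 with $\zeta=n^{-2}$, normalize $\hat v$, and replace No Response by any unit vector. If $g\ge4D$, Theorem 2(iii) gives mean squared error at most $C\mu/(\epsilon g)^2+4n^{-2}$. This is $O(\mu/(\epsilon g)^2)$, because $\mu\ge1$ and $g\le n$.

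## 7 Applications

Assume $g\ge4D$ and put $\Delta=2aD/g$. Let $\hat{\mathcal S}_k$ index the $k$ largest entries of $\hat v$. Releasing all these sets is $(\epsilon,0)$-DP by post-processing. On $\Omega$, the guarantees below hold for all $k$ at once.

**• (A1) Top-$k$ eigenscores:** Let $v_{(k)}$ be the $k$-th largest entry of $v$, and $S_k$ the sum of the $k$ largest. By Theorem 2(i), every $i\in\hat{\mathcal S}_k$ has $v_i\ge v_{(k)}-2\Delta$, and
$$\sum_{i\in\hat{\mathcal S}_k}v_i\ge S_k-2k\Delta.\tag{3}$$
The true top-$k$ set is recovered whenever $v_{(k)}-v_{(k+1)}>2\Delta$.

**• (A2) Densest-$k$-subgraph:** Let $k\ge2$ and $\lambda_*=\max_{j\ge2}|\lambda_j|$. A $k$-set $\mathcal S$ has edge density $1_{\mathcal S}^TA1_{\mathcal S}/(k(k-1))$. The numerator is within $k\lambda_*$ of $\lambda_1(v^T1_{\mathcal S})^2$. By (3), $S_k^2-(v^T1_{\hat{\mathcal S}_k})^2\le4kS_k\Delta$. So the density of $\hat{\mathcal S}_k$ is below the optimum by at most
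$$\frac{2\lambda_*}{k-1}+\frac{4\lambda_1S_k\Delta}{k-1}.$$
The first term is the loss of the non-private rank-one method [19]. The second is the cost of privacy.

## 8 Conclusions

For the network PC, pure edge-DP costs only a constant factor over approximate DP with $\delta\le\epsilon/n$, in the rates considered here and once the gap is of order $(\ln n)/\epsilon$. A constant expected number of linear solves attains these rates.

The results are theoretical, and we have not run experiments. The constants are not optimized. In particular, the proved threshold $4D$ exceeds the gaps of the networks tested in [1]. Smaller constants, a floating-point analysis, and an extension to higher-rank eigenspaces remain open.

## Appendix A: Supporting Lemmata

The parameter choices give $\theta\le1$, $1/\gamma\ge6000$, $L\ge100$ and $e^{-L}=\gamma^{16}$. Each of $n$, $L$ and $|J|$ is at most $1/\gamma$.

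We use the Davis–Kahan theorem in the following form, which follows by expanding $x$ in an eigenbasis.

**Fact 1.** *Let $M$ be symmetric, with top unit eigenvector $u$ and second eigenvalue $\nu_2$. For every $\nu>\nu_2$ and every vector $x$,*
$$\|(I-uu^T)x\|_2\le\frac{\|(\nu I-M)x\|_2}{\nu-\nu_2}.$$

**Lemma 3.** *Let $b$ have independent planar Laplace entries, let $c\in\mathbb C^n$ be a unit vector, and let $Y=|c^Tb|$. Then*
$$\mathbb EY^2=6,\qquad\Pr[Y>t]\le3e^{-t/2}\ \ (t\ge0),\qquad\Pr[1\le Y\le5]\ge\tfrac14.$$

*Proof.* Let $N$ have independent standard normal real and imaginary parts, and let $W\sim\chi_3^2$ be independent of $N$. The density of $\sqrt W N$ at a point of modulus $t$ is
$$\frac1{2\pi}\int_0^\infty(2\pi w)^{-1/2}e^{-t^2/(2w)-w/2}\,dw=\frac{e^{-t}}{2\pi}.$$
So $\sqrt WN$ is planar Laplace. It follows that $c^Tb$ has the law of $\sqrt VN$, where $V=\sum_j|c_j|^2W_j$ and the $W_j$ are independent copies of $W$. This gives $\mathbb EY^2=2\,\mathbb EV=6$ and $\Pr[Y>t]=\mathbb Ee^{-t^2/(2V)}$.

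By convexity, $\mathbb Ee^{V/4}\le\mathbb Ee^{W/4}=2^{3/2}<3$ and $\mathbb E[1/V]\le\mathbb E[1/W]=1$. The tail bound follows from $t^2/(2V)+V/4\ge t/2$. Finally, $\Pr[Y<1]\le\mathbb E[1/(2V)]\le1/2$, and $\Pr[Y>5]\le6/25$ by Markov's inequality. ∎

## Appendix B: Proofs of Lemmas 1 and 2

**Lemma 1.** We have $E=\pm(e_ie_j^T+e_je_i^T)$, so $Ex=\pm(x_je_i+x_ie_j)$. This gives (a).

For (b), write $E=pp^T-qq^T$, where $p,q$ are the unit vectors $(e_i\pm e_j)/\sqrt2$ in some order. Adding $pp^T$ decreases no eigenvalue and raises the trace by $1$. It therefore moves the ordered spectrum by exactly $1$ in $\ell_1$. The same holds for subtracting $qq^T$.

For (c), Weyl's inequality shows that $\lambda_1'-\lambda_2$ and $\lambda_1-\lambda_2'$ are both at least $g-1$. Put $t=\sqrt2/(g-1)$. Since $(\lambda_1'I-A)v'=Ev'$, Fact 1 and (a) give $\|(I-vv^T)v'\|_2\le ta'$. Hence $a'\le a+ta'$. Exchanging the two graphs gives $a\le a'+ta$. For $g\ge10$, it follows that
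$$|\ln a-\ln a'|\le-\ln(1-t)\le\frac{\sqrt2}{g-1-\sqrt2}\le\frac2g.\qquad∎$$

**Lemma 2.** By symmetry, take $t\ge0$. For $t\ge2/\theta$, the derivative of $\ln(t^2+\eta^2)$ lies in $[0,\theta]$. Since $f$ is continuous and $D\ge2/\theta$, this proves the Lipschitz claim. It also proves $f(t)\le t^2+\eta^2$ for $t\ge2/\theta$.

For $t<2/\theta$, we use $D/\eta\le eL\sqrt n$ to get
$$f(t)\le(D^2+\eta^2)e^{2-L}\le\eta^2(1+e^2nL^2)\,e^2\gamma^{16}\le\eta^2.\qquad∎$$

## Appendix C: Proof of Theorem 1

Let $G,G'$ be arbitrary neighbors.

**Phase I** is $(2\theta,0)$-DP by Lemma 1(b).

**Phase II.** Assume without loss of generality that $g\ge g'$. If $g\le10$, both scores vanish. Otherwise, by Lemma 1(b) and (c), the scores at any $y$ differ by at most
$$|g-g'|+(g-10)\,|\ln a-\ln a'|\le4.$$
So this phase is $(8\theta,0)$-DP.

**Phase III.** Fix any $y\in J$. This fixes $\eta$ and $f$, and Lemma 2 applies. Let $q(s,x)$ be the density with which steps 4–7 produce $(s,x)$ and accept. It is the product of the density of $s$, the probabilities in steps 5 and 6, the density (2), and the indicator of acceptance. Every factor $|z-\lambda_j|^2$ cancels, leaving
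$$q(s,x)=\frac{\eta}{\pi(2\pi)^n}\;h(s-\lambda_1)\prod_{j\ge2}f(s-\lambda_j)\;e^{-\|(zI-A)x\|_1}\;1\{\theta/2\le\|x\|_\infty\le\theta\}.$$

Fix $(s,x)$ and replace $G$ by $G'$. The indicator does not change. Both $\ln h$ and $\ln f$ are $\theta$-Lipschitz, so by Lemma 1(b) the spectral factors change by a total factor of at most $e^{2\theta}$. By Lemma 1(a), the exponential changes by a factor of at most $e^{2\theta}$ on the support. Therefore
$$e^{-4\theta}q'\le q\le e^{4\theta}q'.$$
The acceptance probabilities $p=\int q$ and $p'=\int q'$ obey the same inequalities.

Summing over the number of rejected rounds, Phase III ends with an accepted pair $(s,x)$ or with No Response according to
$$\text{density of }(s,x)=\frac{(1-\gamma)\,q(s,x)}{\gamma+(1-\gamma)p},\qquad\Pr[\text{No Response}]=\frac{\gamma}{\gamma+(1-\gamma)p}.\tag{4}$$
Both expressions change by a factor of at most $e^{8\theta}$. So Phase III is $(8\theta,0)$-DP for every $y$.

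The vector $\hat v$ is a function of $(y,x)$. By composition, the total budget is $2\theta+8\theta+8\theta=\epsilon$. ∎

## Appendix D: Proof of Theorem 2

Steps 1–3 assume only $g\ge2D$, so that Appendix E can reuse them. Put $\rho=D/g\le1/2$.

**Step 1: The scale is accurate.** Let $K=\theta(g-10)$, so that $K\ge\theta g/2\ge L$. The interval $[\ln a-1,\ln a+1]$ lies in $J$. Hence the normalizing constant in Phase II is at least $2(e^K-1)/K\ge e^K/K$.

The unnormalized mass of $\{|y-\ln a|>\rho/4\}$ is at most $2e^{K(1-\rho/4)}/K+|J|$. Since $K\rho/4\ge L/8$,
$$\Pr\big[|\ln(\hat a/a)|>\rho/4\big]\le2e^{-L/8}+|J|Le^{-L}\le3\gamma^2.\tag{5}$$
From now on, fix $\hat a$ with $|\ln(\hat a/a)|\le\rho/4\le1/8$.

**Step 2: One round.** Decompose $x=(zI-A)^{-1}b$ as $x=\alpha v+w$, where
$$\alpha=\frac{v^Tb}{\eta(T+\mathrm i)},\qquad w=R_zb,\qquad R_z=\sum_{j\ge2}\frac{u_ju_j^T}{z-\lambda_j}.$$
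Call the round *central* if $|s-\lambda_1|\le D$. In a central round,
$$s-\lambda_j\ge(\lambda_1-\lambda_j)/2\ge D\qquad\text{for all }j\ge2.$$
Thus step 6 always continues, and $\|R_zu\|_2\le2\|Ru\|_2$ for real $u$. Since $u^Tw=(R_zu)^Tb$, Lemma 3 gives, for each central value of $T$,
$$\Pr\big[\,|u^Tw|>2t\|Ru\|_2\;\big|\;T\big]\le3e^{-t/2},\qquad\mathbb E\big[\|w\|_2^2\;\big|\;T\big]\le24\|R\|_F^2.\tag{6}$$

Call the round *good* if it is central and $\|w\|_\infty\le L/(4g)=\rho\theta/4$. Apply (6) with $u=e_i$ and $t=L/8$, and take a union bound over $i$. This shows that a round is central but not good with probability at most $3n\gamma$. A non-central round survives step 5 with probability at most $e^{-L/2}=\gamma^8$. Hence
$$\Pr[\text{accepted and not good}]\le3n\gamma+\gamma^8.\tag{7}$$

**Step 3: A round is accepted with constant probability.** Let $M=|v^Tb|\,a/\hat a$, so that
$$\|\alpha v\|_\infty=\frac{\theta M}{\sqrt{1+T^2}}.$$
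By Lemma 3, $M\in[7/8,\,5.67]$ with probability at least $1/4$. Given such a $b$, consider the event
$$8M/7\le\sqrt{1+T^2}\le8M/5.$$
It corresponds to an interval of values of $|T|$ of length at least $16M/35$. On that interval, the density of $|T|$ is at least $2/(\pi(8M/5)^2)$. So the event has probability at least $5/(14\pi M)\ge1/50$.

On this event, $\|\alpha v\|_\infty\in[5\theta/8,7\theta/8]$ and $|s-\lambda_1|\le11/\theta\le D/2$. The round is then central and survives steps 5 and 6. If it is also good, then $\|w\|_\infty\le\theta/8$, and it is accepted. Therefore
$$p\ge\frac1{200}-3n\gamma\ge\frac1{250}.\tag{8}$$

By the summation that gave (4), every nonnegative function $F$ of $(T,b)$ satisfies
$$\mathbb E[F(\text{returned round});\ \text{a round is returned}]\le250\,\mathbb E[F;\ \text{accepted}],\tag{9}$$
where the right side refers to a single execution of steps 4–7.

**Step 4: The event $\Omega$.** Now let $g\ge4D$. Let $\Omega$ be the event that Phase I passes, $|\ln(\hat a/a)|\le\rho/4$, and Phase III returns a good round. The ways in which it can fail have probability at most:

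- $\gamma^{16}$ for Phase I, by the Laplace tail;
- $3\gamma^2$ for Phase II, by (5);
- $250\gamma$ for No Response in Phase III, by (4) and (8);
- $250(3n\gamma+\gamma^8)$ for returning a round that is not good, by (7) and (9).

The sum is at most $750n\gamma+252\gamma\le\zeta$.

**Step 5: The output on $\Omega$.** Write $\mathrm{Re}(x/x_{j^*})=cv+w^\circ$, where $c=\mathrm{Re}(\alpha/x_{j^*})$ and $w^\circ=\mathrm{Re}(w/x_{j^*})$. Then $w^\circ\perp v$. Since $|x_{j^*}|\ge\theta/2$, we have $\|w^\circ\|_\infty\le\rho/2$.

The vector $cv+w^\circ$ has $\ell_\infty$ norm $1$, and its entry at $j^*$ is $1$. As $v\ge0$, this forces $c>0$ and $|ca-1|\le\rho/2$.

Set $\kappa=\hat ac$ and $\xi=w^\circ/c$, so that $\hat v=\kappa(v+\xi)$. Since $\kappa=(\hat a/a)(ca)$ and $\rho\le1/2$,
$$1-\rho\le e^{-\rho/4}(1-\rho/2)\le\kappa\le e^{\rho/4}(1+\rho/2)\le1+\rho.$$
It follows that $\|\hat v-v\|_\infty\le\rho a+\hat a\rho/2\le2\rho a$, which is (i).

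Next, $1/c\le4a/3$ and $|x_{j^*}|\ge\theta/2$. Hence $|u^T\xi|\le(3a/\theta)|u^Tw|$ for every real $u$. Combining this with (6) and (9), and averaging over $\hat a$, gives
$$\Pr\big[\Omega\text{ and }|u^T\xi|>6ta\|Ru\|_2/\theta\big]\le750e^{-t/2}$$
and
$$\mathbb E\big[\|\xi\|_2^2\,1_\Omega\big]\le250\cdot24\cdot\frac{9a^2}{\theta^2}\|R\|_F^2.$$
Taking $t=16\tau$ in the first bound proves (ii). The second bound and $\|R\|_F^2\le n/g^2$ prove (iii). ∎

## Appendix E: Proof of Theorem 3

Given $y$, the expected number of rounds is $1/(\gamma+(1-\gamma)p)\le\min\{1/\gamma,1/p\}$. Each round solves at most one system.

**Case 1: $g<2D$.** Phase I passes with probability at most $\gamma^{16}$. So the expected number of solves is at most $\gamma^{15}$, and the full spectrum is needed with probability at most $\gamma^{16}$.

**Case 2: $g\ge2D$.** By (5) and (8), the expected number of solves is at most $250+3\gamma^2/\gamma<251$. The full spectrum is needed only if a non-central round survives step 5. For every $y$, this has probability at most $\gamma^8$ in each round. The total probability is therefore at most $\gamma^8/\gamma\le n^{-7}$. ∎

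## Appendix F: Proof of Theorem 4

**Packing.** Suppose that at least $n/4$ graphs $G_i$ lie within $r$ edge changes of a graph $G$, and that their PCs $v^i$ are pairwise at $\ell_\infty$ distance at least $2t$. The open $\ell_\infty$ balls $B_i$ of radius $t$ around the $v^i$ are disjoint. So some $i$ has $\Pr[\mathcal M(G)\in B_i]\le4/n$. By (1), and since $n\ge1600$,
$$\Pr[\mathcal M(G_i)\in B_i]\le\sqrt n\Big(\frac4n+\frac{\ln n}{2n}\Big)<\frac12.$$
It remains to construct such a family for each part.

**Part (i).** Let $U$ index the $r$ largest entries of $v$. Let $Z$ be the set of vertices outside $U$ with degree at most $2\lambda_1$. The average degree is at most $\lambda_1$, so $|Z|\ge n/2-r\ge n/4$. Every $i\in Z$ has $v_i\le S/r$.

For $i\in Z$, either the neighbors or the non-neighbors of $i$ in $U$ have $v$-sum at least $S/2$. Call that set $U_i$. Form $G_i$ by toggling all pairs between $i$ and $U_i$. Its adjacency matrix is $A+E_i$, where
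$$E_i=\pm(e_i1_{U_i}^T+1_{U_i}e_i^T),\qquad\|E_i\|_2\le\sqrt r,\qquad\|E_iv\|_2^2\le S^2+rv_i^2\le2S^2.$$
By Weyl's inequality, $G_i$ has gap at least $g-2\sqrt r\ge g/2$, and its top eigenvalue $\nu_i$ is within $\sqrt r$ of $\lambda_1$. Since $\lambda_1\ge g/2\ge2r$, we have $\nu_i\le2\lambda_1$.

The distance between two nonnegative unit vectors is at most $\sqrt2$ times the sine of their angle. Fact 1, applied to $A+E_i$ with $\nu=\lambda_1$ and $x=v$, therefore gives
$$\|v^i-v\|_2\le\frac{2S}{g-\sqrt r}\le\frac Sr\le a.\tag{10}$$
In particular, $\|v^i\|_\infty\le2a$.

Take distinct $i,j\in Z$, and put $x=v^i$ and $y=v^j$. Row $i$ of $E_j$ is zero. Subtracting row $i$ of the two eigenvalue equations gives
$$\pm\sum_{l\in U_i}x_l=\nu_i(x_i-y_i)+(\nu_i-\nu_j)\,y_i-(A(x-y))_i.$$
By (10), the sum on the left is at least $S/2-S/\sqrt r$, and $0\le y_i\le2S/r$. Vertex $i$ has degree at most $2\lambda_1$ in $G$, so
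$$\frac S2-\frac S{\sqrt r}\le4\lambda_1\|x-y\|_\infty+\frac{4S}{\sqrt r}.$$
As $r\ge400$, this yields $\|x-y\|_\infty\ge S/(16\lambda_1)$, and packing applies.

**Part (ii).** Let $G$ consist of an $r$-clique and $n-r$ isolated vertices. For each isolated vertex $i$, form $G_i$ by joining $i$ to the whole clique. Each $G_i$ has gap $r$ and $a'=(r+1)^{-1/2}$. Their PCs are pairwise at $\ell_\infty$ distance $a'$, and packing applies. ∎

## Appendix G: Proof of Theorem 5

**Construction.** Split the $n_0$ vertices of $H$ into blocks of size $r$. Give each block $\ell$ pairs of new vertices. There are $N=n_0\ell/r\ge n_0$ pairs, and $n=n_0+2N\le3N$.

A vector $\sigma\in\{0,1\}^N$ selects one vertex from each pair. Form $G_\sigma$ by joining each selected vertex to its whole block, leaving its partner isolated. All the graphs $G_\sigma$ are isomorphic.

**Spectrum.** The added edges form disjoint copies of $K_{r,\ell}$, so their adjacency matrix has norm $\sqrt{r\ell}\le d/8$. By Weyl's inequality and monotonicity of the top eigenvalue, $d\le\lambda_1\le9d/8$ and $\lambda_2\le5d/8$. The isolated vertices give $\lambda_2\ge0$. Thus $\lambda_1/3\le g\le\lambda_1$.

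On vectors that are constant on $H$, constant on the selected vertices, and zero elsewhere, $A$ acts as
$$\begin{pmatrix}d&\ell\\r&0\end{pmatrix}.$$
The positive eigenvector of this matrix lifts to a positive eigenvector of the only nontrivial component of $G_\sigma$. By Perron–Frobenius, its normalization is $v$.

Since $r<\lambda_1$, the vector $v$ equals $a$ on $H$ and $t=ra/\lambda_1$ on the selected vertices. We have $n_0a^2+Nt^2=1$ and $Nt^2\le n_0a^2/64$. Hence $\mu=\Theta(N/n_0)=\Theta(\ell/r)$.

**Error.** From the output of $\mathcal M$, guess that the selected vertex in each pair is the one with the larger estimate, breaking ties by a fixed rule. A wrong guess implies squared error at least $t^2/2$ on that pair.

Flipping one bit of $\sigma$ changes $2r$ edges. Fix the other bits, and let $P_0,P_1$ be the probabilities of a wrong guess for the two values of this bit. By (1),
$$1-P_1\le e^2(P_0+0.02),\qquad\text{so}\qquad P_0+P_1\ge e^{-2}-0.02>\tfrac1{10}.$$
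For uniformly random $\sigma$, each guess is therefore wrong with probability at least $1/20$. Using $r\ge1/(2\epsilon)$, the average of the mean squared error over $\sigma$ is at least
$$\frac{Nt^2}{40}\ge\frac n{120}\cdot\frac{r^2a^2}{9g^2}\ge\frac{\mu}{4320\,\epsilon^2g^2}.$$
Some $\sigma$ has error at least this average. ∎
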